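# Sharp convergence rates from regular sum-of-squares decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares methods are often analysed by decomposing a non-negative function into squares of functions of regularity $s$ and approximating each of them in degree $r$. This gives an error $O(r^{-s})$. We show that the error is in fact $O(r^{-s-2})$ whenever the function itself has regularity $s+2$. No assumption on the zeros is needed, and arbitrary inequality constraints are allowed. In particular, the two derivatives lost in the decomposition theorem of Marteau-Ferey, Bach and Rudi cost nothing, and a semidefinite program without tuning parameters recovers the minimum from samples at the optimal rate. The gain of two orders is the best possible uniformly in the dimension. For positive semidefinite matrix functions the best gain is one order. There is no converse: convergence can be faster than every power for a smooth function that is not a sum of squares of $C^2$ functions.

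## 1. Introduction

Replacing non-negativity by a sum-of-squares constraint turns problems of global optimization and optimal transport into semidefinite programs [2, 3, 17]. The accuracy of these programs is controlled by the regularity of a decomposition $f=\sum_i f_i^2$, which is why Marteau-Ferey, Bach and Rudi [1] look for regular decompositions. This paper determines how much speed such a decomposition guarantees.

### Problem setting

Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. Let $\Sigma_r$ be the closed convex cone of sums of squares of real trigonometric polynomials of degree at most $r$ in each variable, and set
$$E_r(f)=\min_{\sigma\in\Sigma_r}\|f-\sigma\|_\infty .$$
For $s=m+\alpha$, with $m$ a non-negative integer and $0<\alpha\le1$, write $\mathrm{Lip}^s=C^{m,\alpha}$, with norm $\|\cdot\|_{(s)}$. For integer $s$ this space contains $C^s$. A *decomposition of regularity $s$* is an identity $f=|F|^2$ with $F\in\mathrm{Lip}^s(\mathbb T^d,\ell^2)$. Finite sums of squares are a special case.

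### 1.1. Intuition and previous results

A non-negative function satisfies the *normal Hessian condition* (NHC) if its zeros form a submanifold and its Hessian is positive definite in the normal directions.

**Theorem 1.1 ([1]).** *Let $p\ge2$ be an integer. A non-negative $C^p$ function on a manifold that satisfies the NHC is a locally finite sum of squares of $C^{p-2}$ functions.*

Approximating these functions one by one gives $E_r(f)=O(r^{2-p})$. Unconstrained polynomials achieve $O(r^{-p})$.

To see where the difference comes from, work at scale $\delta\approx1/r$ and write $F=P+R$, with $P$ a Taylor polynomial and $R=O(\delta^{p-2})$. The main error is $2P\cdot R$. Since $f$ is smoother than $F$, this error is within $O(\delta^p)$ of a polynomial. We would like to divide that polynomial by $P$ and use the quotient to correct $P$. Stable division by a general polynomial map is impossible, but stable division by an *affine* map is possible, however degenerate the map is. As $P$ is within $O(\delta^2)$ of an affine map, two orders are gained.

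### Contribution

**Theorem 1.2.** *Let $p\ge4$ be real. If $f\in\mathrm{Lip}^p(\mathbb T^d)$ has a decomposition $f=|F|^2$ of regularity $p-2$, then for all $r\ge1$,*
$$E_r(f)\le C_{d,p}\big(\|f\|_{(p)}+\|F\|_{(p-2)}^2\big)\,r^{-p}.$$

Thus the conclusion of Theorem 1.1, however it is obtained, gives the same rate as unconstrained approximation. We deduce an optimal estimator of the minimum from samples (Theorem 2.5). We also treat two settings proposed in [1]: constraints (Theorem 3.2) and positive semidefinite matrix values (Theorem 2.3).

The second result shows that no other general inequality links regularity and speed. Define
$$s(f)=\sup\{s: f\text{ has a decomposition of regularity }s\},\qquad \kappa(f)=\sup\{\kappa:E_r(f)=O(r^{-\kappa})\}.$$

**Theorem 1.3.**

*(i) For every non-negative trigonometric polynomial, $s(f)\ge2$ and $\kappa(f)\ge s(f)+2$. As $f$ and $d$ vary, the finite pairs $(s(f),\kappa(f))$ are dense in*
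$$\{(s,\kappa):\ s\ge2,\ \kappa\ge s+2\}.$$

*(ii) There is a non-negative $f\in C^\infty(\mathbb T^6)$ with $\kappa(f)=\infty$ that is not of the form $|F|^2$ with $F\in C^2(\mathbb T^6,\ell^2)$.*

### Background

Regularity two is always available.

**Theorem 1.4 (Fefferman–Phong [5]; see [6, 7]).** *Every non-negative $f\in\mathrm{Lip}^4(\mathbb T^d)$ equals $|F|^2$ for some $F$ with $\|F\|_{(2)}^2\le C_d\|f\|_{(4)}$.*

For $d\ge4$ one cannot require $F\in C^2$, even if $f$ is smooth [8].

*Polynomials.* Fang and Fawzi [9] and Laurent and Slot [10] proved the rate $O(r^{-2})$ for sum-of-squares hierarchies on the sphere and the cube. Blomenhofer et al. [11] recently announced, with Lean certificates, the optimal worst-case rate $\Theta(r^{-4})$ when the active constraint gradients are independent. For general Archimedean constraints their rate is $\Theta(r^{-2}\log^4r)$. Under nondegenerate optimality conditions convergence is finite [12].

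Our bounds concern the range between these worst-case rates and finite convergence. On compact manifolds given by regular equations, the case $s=2$ recovers the upper bound of [11], and every $s>2$ improves on it.

*Differentiable functions.* The term-by-term argument is used in [3, 4]. The kernel method of [2], which works on Euclidean domains, has error $n^{-p/d+1/2+3/d}$ up to logarithms, from $n$ samples of a $C^p$ function with nondegenerate minima. On the torus we obtain $n^{-p/d}$, and allow manifolds of minimizers.

*Borrowed tools.* Gluing with a squared partition of unity is used in [1, 5]. Lemma 2.2 is the usual Zak transform identity, and Lemma 3.1 is the kernel argument of [9]. Our lower bounds combine the pseudo-expectation of Grigoriev [13] and Laurent [14] with derivative bounds on certificates, an idea that goes back to Stengle [15].

### Organisation of the work

Section 2 states the local result and derives the global results on the torus. Section 3 treats constraints and manifolds. Section 4 proves the local result, and Section 5 proves optimality.

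## 2. Approximation by sums of squares (periodic case)

We first approximate near each point by squares of algebraic polynomials, and then glue these approximations with a band-limited window.

### Definitions and notations

Write $\langle Y\rangle=(1+|Y|^2)^{1/2}$. Functions on $\mathbb T^d$ are viewed as periodic functions on $\mathbb R^d$. We consider two situations, in which the maps $F_j$ take values in $\ell^2$.

- **(S)** $p\ge4$ and $f=\sum_{j=0}^J g_j|F_j|^2$, where $f,g_j\in\mathrm{Lip}^p$ are real valued and $F_j\in\mathrm{Lip}^{p-2}$. The $g_j$ may change sign.
- **(M)** $p\ge2$ and $f=(F_i\cdot F_j)_{1\le i,j\le k}$, where $f\in\mathrm{Lip}^p$ and $F_j\in\mathrm{Lip}^{p-1}$.

In Sections 2 and 4, constants $C$ depend only on $d,p,J,k$ and on upper bounds for these norms.

### 2.1. Local approximation

**Theorem 2.1.** *Let $D=\lceil3p\rceil$, $x\in\mathbb R^d$ and $0<\delta\le2\pi$. There are polynomial maps $G_j:\mathbb R^d\to\ell^2$ with $|G_j(Y)|\le C\langle Y\rangle^D$ such that, for all $Y\in\mathbb R^d$,*
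$$\Big|f(x+\delta Y)-\sum_jg_j(x+\delta Y)|G_j(Y)|^2\Big|\le C\delta^p\langle Y\rangle^{3D}\quad\text{in case (S)},$$
$$\big|f_{ij}(x+\delta Y)-G_i(Y)\cdot G_j(Y)\big|\le C\delta^p\langle Y\rangle^{3D}\quad\text{in case (M)}.$$

The proof is in Section 4. It matters that the estimates hold for all $Y$, because a band-limited window does not have compact support.

### 2.2. Gluing local approximations

In the matrix case, $\Sigma_r$ denotes the closed cone of matrices $\Phi^\top\Phi$, where $\Phi$ is a real matrix trigonometric polynomial of degree at most $r$ with $k$ columns. We define $E_r$ accordingly.

**Lemma 2.2.** *Let $\psi$ be a real row vector of Schwartz functions with spectrum in $[-\frac r{2\pi},\frac r{2\pi}]^d$. Then $z\mapsto\sum_{l\in\mathbb Z^d}(\psi^\top\psi)(z+2\pi l)$ belongs to $\Sigma_r$.*

*Proof.* For $\theta\in[0,1]^d$ put
$$U_\theta(z)=\sum_l\psi(z+2\pi l)e^{i\theta\cdot(z+2\pi l)}.$$
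By Poisson summation, $U_\theta$ is a trigonometric polynomial of degree at most $\lfloor 1+r/(2\pi)\rfloor\le r$. By Parseval's identity, the function in the statement equals $\int\operatorname{Re}(U_\theta^*U_\theta)\,d\theta$. Separating the real and imaginary parts of $U_\theta$ shows that the integrand lies in $\Sigma_r$. ∎

**Theorem 2.3.** *In case (S), for every $r\ge1$ there are $\sigma_j\in\Sigma_r$ with*
$$\|\sigma_j\|_\infty\le C,\qquad\Big\|f-\sum_jg_j\sigma_j\Big\|_\infty\le Cr^{-p}.$$
*In case (M), $E_r(f)\le Cr^{-p}$.*

*Proof.* Fix a real Schwartz function $\phi$ with spectrum in $[-1,1]^d$ and $\int\phi^2=1$. Poisson summation gives $\sum_{l\in\mathbb Z^d}\phi(Y-l)^2=1$.

Let $\delta=2\pi/r$. For $x\in\delta\mathbb Z^d$ take maps $G_{j,x}$ from Theorem 2.1, depending only on $x$ modulo $2\pi$. In case (S) set
$$\sigma_j(z)=\sum_{x\in\delta\mathbb Z^d}\big(\phi^2|G_{j,x}|^2\big)\Big(\frac{z-x}\delta\Big).$$
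Both estimates follow from $\sup_Y\sum_l\phi(Y-l)^2\langle Y-l\rangle^{3D}<\infty$.

Each $G_{j,x}$ takes values in a finite-dimensional space, and multiplication by a polynomial does not enlarge the spectrum of $\phi$. Grouping the points $x$ modulo $2\pi$ therefore writes $\sigma_j$ as a finite sum of functions covered by Lemma 2.2. In case (M), use the Gram matrices of the maps $G_{j,x}$ in the same formula. ∎

Theorem 1.2 is the case $J=0$, $g_0=1$, after scaling so that $\|f\|_{(p)}+\|F\|^2_{(p-2)}=1$.

**Corollary 2.4.** *A non-negative $f$ satisfies $E_r(f)=O(r^{-p})$ in each of the following cases:*

- *$f\in\mathrm{Lip}^p$ with $p\le4$;*
- *$f\in C^p$ for an integer $p\ge2$, and $f$ satisfies the NHC.*

*Proof.* In the first case, mollify at scale $1/r$ with a kernel whose moments of orders 1 to 3 vanish, and add a constant of size $O(r^{-p})$. This gives $f_r\ge0$ with $\|f-f_r\|_\infty=O(r^{-p})$ and $\|f_r\|_{(4)}=O(r^{4-p})$. Apply Theorems 1.4 and 1.2 to $f_r$. In the second case we may now assume $p\ge4$, and we apply Theorems 1.1 and 1.2. ∎

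### 2.3. Minimization from samples

Let $x_1,\dots,x_n\in\mathbb T^d$ have fill distance $h=\max_x\min_i|x-x_i|_1\le1/4$, and put $r=\lfloor1/(4h)\rfloor$. Consider the semidefinite program
$$\hat c=\sup_{c\in\mathbb R,\ \sigma\in\Sigma_r}\Big\{c-2\max_i|f(x_i)-c-\sigma(x_i)|\Big\}.$$
It uses no knowledge of the regularity of $f$.

**Theorem 2.5.** *The Gram matrix in this program has size at most $n$. For every continuous $f$ with minimum $f_*$,*
$$|\hat c-f_*|\le3E_r(f-f_*).$$
*If $f-f_*$ satisfies the hypotheses of Theorem 1.2 or Corollary 2.4, the error is $O(h^p)$. On a regular grid it is then $O(n^{-p/d})$.*

*Proof.* If $u$ has degree at most $2r$, Bernstein's inequality gives $\|u\|_\infty\le\max_i|u(x_i)|+2rh\|u\|_\infty$. Hence
$$\|u\|_\infty\le2\max_i|u(x_i)|.$$
In particular $(4r+1)^d\le n$, while the Gram matrix has size $(2r+1)^d$.

Let $\sigma_*$ attain $E=E_r(f-f_*)$. The pair $(f_*,\sigma_*)$ shows that $\hat c\ge f_*-2E$.

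Now let $(c,\sigma)$ have maximal residual $t$, and put $u=f_*+\sigma_*-c-\sigma$. Then $\|u\|_\infty\le2t+2E$. At a minimizer of $f$ we have $u\le f_*+E-c$. Therefore $c-2t\le f_*+3E$. ∎

No estimator using the same points improves on the order $h^p$ uniformly over this class (Remark 5.4).

## 3. Certificates with constraints and on manifolds

We now pass from approximate identities to exact ones. Let $g_0=1$ and $g_1,\dots,g_J\in\mathbb R[x]$, and put $K=\{x\in\mathbb R^d:g_j(x)\ge0\ \text{for all }j\}$. Let $Q_r$ consist of the sums $\sum_jg_j\tau_j$, where the $\tau_j$ are sums of squares of polynomials and $\deg(g_j\tau_j)\le2r$.

We assume that $Q=\bigcup_rQ_r$ is *Archimedean*, that is, $\Lambda-|x|^2\in Q$ for some $\Lambda$. By Putinar's theorem [16], $Q$ then contains every polynomial that is positive on $K$. After scaling, $K$ lies in the interior of $B=[-\frac12,\frac12]^d$. No constraint qualification is assumed.

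### 3.1. Absorbing a small error

**Lemma 3.1.** *A real trigonometric polynomial $e$ of degree at most $m$ satisfies $e+2\|e\|_\infty\in\Sigma_{C_dm}$.*

*Proof.* The Jackson kernel $\mathcal K$ is the square of a trigonometric polynomial of degree at most $R$. It satisfies $\int\mathcal K=1$ and $\int|y|_1\mathcal K(y)\,dy=O_d(1/R)$.

For $R=C_dm$ with $C_d$ large, Bernstein's inequality gives $\|\mathcal K*u-u\|_\infty\le\frac12\|u\|_\infty$ on polynomials of degree at most $m$. Hence $e=\mathcal K*u$ for some such $u$ with $\|u\|_\infty\le2\|e\|_\infty$. So $e+2\|e\|_\infty$ is the convolution of $\mathcal K$ with a non-negative function. ∎

In particular, for a trigonometric polynomial $f$ with minimum zero, $\kappa(f)$ is also the exponent of the hierarchy error $\inf\{\varepsilon:f+\varepsilon\in\Sigma_r\}$.

### 3.2. Main results

**Theorem 3.2.** *Let $p\ge4$. Let $f$ be locally of class $\mathrm{Lip}^p$ on $\mathbb R^d$ and non-negative on $K$. Suppose that each zero of $f$ in $K$ has a neighbourhood in $\mathbb R^d$ on which*
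$$f=\sum_jg_j|F_j|^2,\qquad F_j\in\mathrm{Lip}^{p-2}.\tag{3.1}$$
*Then there is an integer $C$ such that, for every $r\ge1$ and every polynomial $q$ of degree at most $r$,*
$$q+2\sup_B|q-f|+Cr^{-p}\in Q_{Cr}.$$

*Proof. Step 1: a global identity.* An identity (3.1) holds near every point $x$. If $f(x)>0$, use $\sqrt f$. If $g_j(x)<0$, write $f=(f-\Lambda g_j)+\Lambda g_j$ with $\Lambda$ large. The remaining points are covered by the hypothesis. A smooth partition with $\sum\chi_i^2=1$ now gives (3.1) near $[-1,1]^d$.

*Step 2: algebraic multipliers.* Substitute $x_i=\sin\theta_i$ and apply Theorem 2.3. Write $\sigma_j=|\Phi_j|^2$ and
$$\Phi_j(\theta)=\sum_{I\subset\{1,\dots,d\}}A_{j,I}(\sin\theta)\prod_{i\in I}\cos\theta_i,\tag{3.2}$$
where the $A_{j,I}$ are vector polynomials of degree at most $dr$. Each term is a signed average of $\Phi_j$ over the reflections $\theta_i\mapsto\pi-\theta_i$. Hence the $A_{j,I}$ are bounded on $B$, uniformly in $r$.

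For $|\theta_i|\le\pi/6$, replace $\cos\theta_i=\sqrt{1-x_i^2}$ by its Taylor polynomial of degree $r$, at a cost $O(2^{-r})$. We obtain polynomial sums of squares $\tau_j$ of degree $O(r)$ with $\sup_B|f-\sum g_j\tau_j|=O(r^{-p})$.

*Step 3: the residual.* Let $e=q-\sum g_j\tau_j$, and apply Lemma 3.1 to $e(\frac12\sin\theta)$. Expand the resulting squares as in (3.2) and average over the reflections. This gives
$$e+2\sup_B|e|=\sum_I\tau_I\prod_{i\in I}(1-4x_i^2),$$
with sums of squares $\tau_I$ of degree $O(r)$. The finitely many products are positive on $K$, so they belong to $Q$. Finally, $\sup_B|e|\le\sup_B|q-f|+O(r^{-p})$. ∎

**Corollary 3.3.** *Let $f$ be a polynomial with minimum zero on $K$, and let $s\ge2$. If $f=\sum g_j|F_j|^2$ with $F_j\in\mathrm{Lip}^s$ near each minimizer, then*
$$\inf\{\varepsilon:f+\varepsilon\in Q_r\}=O(r^{-s-2}).$$
*If $K$ is a manifold given by equations $h_i=0$ with independent gradients, entered as $\pm h_i\ge0$, it suffices that $f|_K$ have local decompositions of regularity $s$.*

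*Proof.* Take $q=f$ in Theorem 3.2. For the second assertion, use local coordinates $(h,y)$ and write $f(h,y)=f(0,y)+\sum\lambda_ih_i$ with smooth $\lambda_i$. Each $\lambda_i$ is a difference of two smooth squares. ∎

**Example 3.4 (optimal transport).** Let $p\ge4$ be an integer and let $\varphi\in C^p(\mathbb R^n)$ be strongly convex. Its conjugate $\varphi^*$ is $C^p$, and $\varphi(x)+\varphi^*(y)-x\cdot y$ satisfies the NHC. This is the situation of [17].

By Jackson's theorem, there are polynomials $u,v$ of degree $r$ within $O(r^{-p})$ of $\varphi,\varphi^*$ on a given cube. Theorems 1.1 and 3.2 give
$$u(x)+v(y)-x\cdot y+Cr^{-p}\in Q_{Cr}.$$
So if $\varphi$ is an optimal potential between two measures whose product is supported in $K$, the sum-of-squares version of the Kantorovich dual has error $O(r^{-p})$.

## 4. Proof of the local approximation

The proof rests on a division lemma whose constant does not depend on the divisor.

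**Lemma 4.1.** *Let $L$ be an affine map from $\mathbb R^d$ to a Hilbert space $H$, and let $\Delta$ be a real polynomial with*
$$|\Delta(Y)|\le|L(Y)|\langle Y\rangle^{D-1}+\langle Y\rangle^D\qquad(Y\in\mathbb R^d).$$
*Then there is a polynomial map $A:\mathbb R^d\to H$ with*
$$|A|+|\Delta-L\cdot A|\le C_{d,D}\langle Y\rangle^D.$$

*Proof.* The hypothesis forces $\deg\Delta\le D$. Homogenize $\Delta$ in degree $D$ and $L$ in degree one. On $\mathbb R^{d+1}$ we get
$$|\tilde\Delta(Z)|\le|\tilde LZ|\,|Z|^{D-1}+|Z|^D.$$
By the singular value decomposition, there are orthonormal coordinates $U_0,\dots,U_d$ in which $\tilde LZ=\sum U_iv_i$, with pairwise orthogonal $v_i\in H$.

Write $\tilde\Delta=\sum c_\alpha U^\alpha$. For each $\alpha$, choose $i(\alpha)$ maximizing $|v_i|$ among the indices with $\alpha_i>0$. On the unit ball of the coordinate subspace given by these indices, $|\tilde\Delta|\le1+|v_{i(\alpha)}|$. Therefore
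$$|c_\alpha|\le C_{d,D}\,(1+|v_{i(\alpha)}|).$$
Set
$$\tilde A=\sum_{\alpha:\ |v_{i(\alpha)}|\ge1}c_\alpha\,\frac{U^\alpha}{U_{i(\alpha)}}\,\frac{v_{i(\alpha)}}{|v_{i(\alpha)}|^2}.$$
Its coefficients are bounded in terms of $d$ and $D$. So are those of $\tilde\Delta-\tilde L\cdot\tilde A$, which consists of the monomials with $|v_{i(\alpha)}|<1$. Put $Z=(1,Y)$. ∎

*Proof of Theorem 2.1, case (S).* Let $s=p-2$, so that $2s\ge p$. We evaluate $f,g_j,F_j$ at $x+\delta Y$.

*Step 1: Taylor polynomials.* Let $T$ and $\gamma_j$ be the Taylor polynomials in $Y$ of $f$ and $g_j$ of degree $\lceil p\rceil-1$. Let $P_j$ be that of $F_j$ of degree $\lceil s\rceil-1$, and put $R_j=F_j-P_j$. For all $Y$,
$$|f-T|+|g_j-\gamma_j|\le C\delta^p\langle Y\rangle^p,\qquad|R_j|\le C\delta^s\langle Y\rangle^s.$$
Let $L$ be the affine part of $\Psi=(\gamma_jP_j)_j$. The coefficients of degree $l$ of $\Psi$ are $O(\delta^l)$, so
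$$|\Psi-L|\le C\delta^2\langle Y\rangle^{2p}.$$

*Step 2: the defect.* The polynomial $\Delta=T-\sum\gamma_j|P_j|^2$ satisfies
$$\Delta=(T-f)+\sum(g_j-\gamma_j)|F_j|^2+2\Psi\cdot R+\sum\gamma_j|R_j|^2.$$
Step 1 and $2s\ge p$ give, for some constant $C_0$,
$$|\Delta|\le C_0\delta^p\big(|\delta^{-2}L|\langle Y\rangle^{D-1}+\langle Y\rangle^D\big).$$

*Step 3: the correction.* Apply Lemma 4.1 to $\Delta/(C_0\delta^p)$ and $\delta^{-2}L$, and multiply the resulting map by $C_0\delta^s/2$. We get a polynomial map $A=(A_j)$ with
$$|A|\le C\delta^s\langle Y\rangle^D,\qquad|\Delta-2L\cdot A|\le C\delta^p\langle Y\rangle^D.$$
Put $G_j=P_j+A_j$. Then $|G_j|\le C\langle Y\rangle^D$, and
$$f-\sum g_j|G_j|^2=(f-T)+(\Delta-2L\cdot A)-2(\Psi-L)\cdot A-\sum\gamma_j|A_j|^2+\sum(\gamma_j-g_j)|G_j|^2 .$$
Each of the five terms is bounded by $C\delta^p\langle Y\rangle^{3D}$. ∎

*Proof of Theorem 2.1, case (M).* Now let $s=p-1\ge1$. After a constant orthogonal change of basis in $\mathbb R^k$, the vectors $v_i=F_i(x)$ are orthogonal, with $|v_1|\ge\dots\ge|v_k|$.

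Define $T$ and $P_i$ as above, so that $|P_i-v_i|\le C\delta\langle Y\rangle^s$. For $i\le j$, the polynomial $\Delta_{ij}=T_{ij}-P_i\cdot P_j$ satisfies
$$|\Delta_{ij}|\le C\delta^s(|v_i|+\delta)\langle Y\rangle^{2p}.$$
Set
$$A_j=\sum_{i\le j,\ |v_i|\ge\delta}\frac{\Delta_{ij}}{1+\mathbf 1_{i=j}}\,\frac{v_i}{|v_i|^2},\qquad G_j=P_j+A_j .$$
Then $|A_j|\le C\delta^s\langle Y\rangle^{2p}$.

For $i\le j$, the quantity $\Delta_{ij}-v_i\cdot A_j-v_j\cdot A_i$ is zero if $|v_i|\ge\delta$. Otherwise it equals $\Delta_{ij}$, which is then $O(\delta^p\langle Y\rangle^{2p})$. The other terms of $f_{ij}-G_i\cdot G_j$ are, up to sign,
$$f_{ij}-T_{ij},\qquad (P_i-v_i)\cdot A_j,\qquad (P_j-v_j)\cdot A_i,\qquad A_i\cdot A_j .$$
All four are $O(\delta^p\langle Y\rangle^{4p})$. ∎

## 5. Optimality and absence of a converse

The examples are built on $[-1,1]^d$ and moved to the torus by $x_i=\sin\theta_i$. We check their regularity with the following notation.

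Let $\Xi$ be a polynomial map on the cube that vanishes only at the origin, and put $w=|\Xi|$. Let $S^t$ be the class of functions that are smooth off the origin and satisfy $|\partial^\alpha\psi|\le C_\alpha w^{t-|\alpha|}$ for all $\alpha$. These classes decrease with $t$, and $S^tS^{t'}\subset S^{t+t'}$. The class $S^0$ is preserved by composition with functions that are smooth on the closure of the range.

**Lemma 5.1.**

*(a) If $H$ is homogeneous of degree $t$ and smooth off the origin, then $H\circ\Xi\in S^t$.*

*(b) Let $a\ge0$ and $b\ge1$ be integers. If a coordinate $u$ satisfies $|u|^b\le Cw$, then $u^a\in S^{a/b}$.*

*(c) For $t>0$, elements of $S^t$, extended by zero, belong to $\mathrm{Lip}^t$.*

*Proof.* Since $w$ is bounded, (a) follows from the chain rule. Part (b) follows from $|u|^{a-j}\le Cw^{(a-j)/b}\le C'w^{a/b-j}$ for $j\le a$.

In (c), the derivatives of order less than $t$ tend to zero at the origin. Let $|\alpha|=\lceil t\rceil-1$ and take a segment of length $l$. If $w\ge l$ along it, the mean value theorem bounds the increment of $\partial^\alpha\psi$ by $Cl^{t-|\alpha|}$. Otherwise $w\le Cl$ at both ends, because $w$ is Lipschitz, and the same bound holds. ∎

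### 5.1. The gains cannot be improved

We use the following theorem of Grigoriev [13] and Laurent [14]. For $n=2m+1$, there is a linear functional $\mathcal L$ on functions of $X\in\{\pm1\}^n$ such that
$$\mathcal L(1)=1,\qquad\mathcal L\big((\textstyle\sum_i X_i)^2\big)=0,\qquad\mathcal L(P^2)\ge0\quad\text{whenever }\deg P\le m.\tag{5.1}$$

**Theorem 5.2.** *Let $\ell=2$ in the scalar case and $\ell=1$ in the matrix case. For every rational $p>2\ell$ and every $\eta>0$, there are $d$ and a trigonometric polynomial $f=F^\top F$ on $\mathbb T^d$, with $F\in\mathrm{Lip}^{p-\ell}$ and $f(0)=0$, such that*
$$E_r(f)\ge c\,r^{-p-\eta}$$
*for some $c>0$ and all $r\ge1$.*

*Proof. Step 1: construction.* Write $p=a/b$ with $a$ even, and let $n=2m+1$ with $m>p$. For $(x,\rho)\in\mathbb R^n\times\mathbb R$ we define a matrix $M(x,\rho)$, homogeneous of degree $\ell$.

- If $\ell=2$, it is the column with entries $x_i^2-\rho^2$ and $\rho\sum_ix_i$.
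- If $\ell=1$, it sends $(v_0,\dots,v_n)$ to the vector with entries
$$x_iv_0-\rho v_i,\qquad x_iv_i-\rho v_0,\qquad x_iv_j-x_jv_i,\qquad \rho\sum_{i\ge1}v_i .$$

In both cases $M(x,\rho)$ is injective when $(x,\rho)\ne0$. For $\rho=0$ this is immediate. For $\rho\ne0$, a nonzero kernel would force $x_i=\pm\rho$ and $\sum x_i=0$, which is impossible since $n$ is odd.

Put $\rho=u^b$, $\Xi=(x,u^b)$ and
$$f=M^\top M-\gamma u^aI,\qquad W=\gamma u^a(M^\top M)^{-1},\qquad F=M(I-W)^{1/2}.$$
By Lemma 5.1, $W\in S^{p-2\ell}$. Fix $\gamma>0$ so small that $\|W\|\le1/2$ on the cube. Then $f=F^\top F$ and $F-M\in S^{p-\ell}$, so $F\in\mathrm{Lip}^{p-\ell}$.

*Step 2: lower bound.* On the torus, let $\Phi^\top\Phi$ attain $E_r(f)$. Then $\Phi$ is bounded uniformly in $r$, and Bernstein's inequality gives $\|\partial^\alpha\Phi\|_\infty\le Cr^{|\alpha|}$.

Let $0<\tau\le1/r$ and $\rho=\sin\tau$. Fix the last angle so that $u=\rho^{1/b}$, and let the other angles be $\tau X$ with $X\in\{\pm1\}^n$. Take $v=1$ and $\nu=m+1$ in the scalar case. Take $v=(1,X)$ and $\nu=m$ in the matrix case. Then
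$$v^\top fv=\rho^{2\ell}\Big(\sum_i X_i\Big)^2-\gamma\rho^p|v|^2,$$
where $|v|^2$ does not depend on $X$.

Expanding $\Phi$ to order $\nu-1$ gives $\Phi v=P(X)+O((r\tau)^\nu)$, with $P$ bounded on $\{\pm1\}^n$ and of degree at most $m$. Applying $\mathcal L$ and using (5.1),
$$\gamma\rho^p\le CE_r(f)+C(r\tau)^\nu .$$
Choose $\tau=c_0r^{-\nu/(\nu-p)}$, so that $(r\tau)^\nu=c_0^{\nu-p}\tau^p$. For small $c_0$ we obtain
$$E_r(f)\ge c\,r^{-p\nu/(\nu-p)}.$$
It remains to take $m$ large. ∎

### 5.2. Fast convergence without regularity

For complex $\zeta$ and $\omega$, the identity $|\zeta\omega|^2=|\bar\zeta\omega|^2$ gives two decompositions of one quartic. An arbitrarily small perturbation can force an exact decomposition to use a prescribed one of them. An approximate decomposition can ignore the perturbation.

**Theorem 5.3.** *For every rational $s\ge2$ and every integer $N\ge2$, there is a non-negative trigonometric polynomial $f$ on $\mathbb T^6$ with $f(0)=0$, $s(f)=s$ and $\kappa(f)\ge N$. Moreover, Theorem 1.3(ii) holds.*

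*Proof.* For $y\in\mathbb R^2$ put $t=|y|^{2N}$, $\alpha=y_1^2/|y|^2$ and $\beta=y_2^2/|y|^2$. For $z=(\zeta,\omega)\in\mathbb C^2$ put $\mu=\alpha\zeta+\beta\bar\zeta$ and
$$g(y,z)=\alpha|\zeta\omega-t|^2+\beta|\bar\zeta\omega-t|^2=|\zeta\omega|^2-2t\operatorname{Re}(\mu\omega)+t^2.\tag{5.2}$$
This is a non-negative polynomial. Write $s=2+a/b$ and define
$$f(v,u,z)=u^{2a}\,g\big((v,v-u^b),z\big).$$
For Theorem 1.3(ii), take instead $t=e^{-1/|y|^2}$, $a=0$ and $b=1$. Then $f$ is smooth, and Steps 1 and 3 below apply with every $N$.

*Step 1: $\kappa(f)\ge N$.* Choose smooth functions on $\mathbb R^2$ with $\chi_1^2+\chi_2^2=1$, where $\chi_1$ is supported in the unit disc and $\chi_2$ vanishes near $0$. Set
$$\Phi_\delta=\Big(\chi_1(\tfrac y\delta)\,\zeta\omega,\quad \chi_2(\tfrac y\delta)\tfrac{y_1}{|y|}(\zeta\omega-t),\quad \chi_2(\tfrac y\delta)\tfrac{y_2}{|y|}(\bar\zeta\omega-t)\Big).$$
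On bounded sets, $g-|\Phi_\delta|^2=O(\delta^{2N})$, and the derivatives of order $j$ of $\Phi_\delta$ are $O(\delta^{-j})$. Jackson's theorem, applied to $u^a\Phi_\delta$ on the torus, gives
$$E_r(f)\le C\delta^{2N}+C(r\delta)^{-2N}\qquad(1/r\le\delta\le1).$$
Take $\delta=r^{-1/2}$.

*Step 2: $s(f)\ge s$ in the polynomial case.* Formula (5.2) decomposes $g$ on $\{y\neq0\}$. On $\{\zeta\ne0\}$ we have
$$g=\Big||\zeta|\,\omega-\frac{t\bar\mu}{|\zeta|}\Big|^2+\Big(\frac{2t\,y_1y_2\operatorname{Im}\zeta}{|y|^2\,|\zeta|}\Big)^2 ,$$
and there is a symmetric formula on $\{\omega\neq0\}$. On each of these three open cones, the functions being squared are sums of smooth homogeneous functions of degrees $2$ and $2N$.

Glue them with a squared partition of unity that is homogeneous of degree zero. With $\Xi=(v,v-u^b,z)$, Lemma 5.1 gives $f=|u^aG|^2$, where $G\in S^2$ and $u^aG\in S^s\subset\mathrm{Lip}^s$.

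*Step 3: no decomposition is more regular.* Suppose that $f=|F|^2$ near the origin, with either $F\in\mathrm{Lip}^{s'}$ for some $s'>s$, or $a=0$ and $F\in C^2$. For $u\downarrow0$ put $\rho=u^b$ and
$$F_u(V,z)=\rho^{-s}F(\rho V,u,\rho z).$$
Then $|F_u|^2\to|\zeta\omega|^2$ locally uniformly.

Let $P_u$ be the Taylor polynomial of $F_u$ at $0$, of degree $\lceil s'\rceil-1$ in the first case and $2$ in the second. The assumed regularity gives $F_u-P_u\to0$ in $C^2_{\rm loc}$. In particular, the coefficients of $P_u$ are bounded.

Compose $F_u$ with a linear contraction into a fixed Euclidean space that is isometric on the span of these coefficients. The resulting maps $\tilde F_u$ vanish wherever $F_u$ does. Along a subsequence they converge in $C^2_{\rm loc}$ to a polynomial $P$ with $|P|=|\zeta||\omega|$. Such a polynomial is independent of $V$ and real bilinear in $(\zeta,\omega)$.

Let $t_u>0$ be the value of $t$ at $|y|=\rho$, and put $\lambda=\sqrt{t_u}/\rho$, which tends to zero. Convergence in $C^2_{\rm loc}$ gives
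$$\frac{\tilde F_u(V,\lambda z)+\tilde F_u(V,-\lambda z)-2\tilde F_u(V,0)}{2\lambda^2}\longrightarrow P(z).$$
At $V=1$ we have $\alpha=1$, so the first two terms vanish when $\zeta\omega=1$. Hence $P$ is constant on $\{\zeta\omega=1\}$. In the same way, $V=0$ shows that $P$ is constant on $\{\bar\zeta\omega=1\}$. Therefore
$$P(1,1)=P(i,-i)=-P(i,i)=-P(1,1),$$
which contradicts $|P(1,1)|=1$. ∎

*Proof of Theorem 1.3(i).* The two inequalities follow from Theorems 1.4 and 1.2.

For density, let $s\ge2$ and $p>s+2$ be rational, and let $\eta>0$. Theorems 5.2 and 1.2 give $f_1$ with $s(f_1)\ge p-2$ and $p\le\kappa(f_1)\le p+\eta$. Theorem 5.3 gives $f_2$ with $s(f_2)=s$ and $\kappa(f_2)\ge p+\eta$.

For $f_1(x)+f_2(x')$, each exponent is the minimum of the corresponding exponents of $f_1$ and $f_2$. Indeed, decompositions and approximations can be added, and they can be restricted to $x=0$ or to $x'=0$. The resulting pair lies in $\{s\}\times[p,p+\eta]$. ∎

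**Remark 5.4 (optimality of Theorem 2.5).** Let $p\ge4$ and let $z$ be at distance $h$ from the samples. Take a smooth $0\le\psi\le1$ that equals $1$ near $0$ and is supported in the open unit $\ell^1$ ball. Set
$$F_0=(e^{i(x_j-z_j)}-1)_j,\qquad f_0=|F_0|^2,\qquad f_1=f_0-h^p\psi\big((x-z)/h\big).$$
The functions $f_0$ and $f_1$ agree on the samples and are bounded in $\mathrm{Lip}^p$. Their minima are nondegenerate and differ by $h^p$.

Moreover $f_1+h^p=|F_0\sqrt{1+W}|^2$, where $W=h^p\big(1-\psi((x-z)/h)\big)/f_0$. Uniformly in $h$, we have $|\partial^\alpha W|\le C_\alpha|x-z|^{p-2-|\alpha|}$. By the proof of Lemma 5.1(c), these decompositions are bounded in $\mathrm{Lip}^{p-2}$. Every estimator errs by at least $h^p/2$ on one of the two functions.

## 6. Discussion and possible extensions

For a polynomial objective, a decomposition of regularity $s\ge2$ guarantees the rate $r^{-s-2}$. No larger exponent holds in all dimensions, and limited regularity puts no limit on the exponent. Three questions remain open.

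First, the dimension in Theorem 5.2 grows as $\eta\to0$. In even dimension $d>2p$, the proof places the best exponent guaranteed by regularity $p-2$ between $p$ and $pd/(d-2p)$. We have not determined its exact value for fixed $d$.

Second, Corollary 3.3 does not contain the rate $r^{-4}$ of [11] for inequality constraints, since we do not construct identities (3.1) of regularity two at boundary points. A notion of regularity adapted to the boundary could unify the two results.

Third, Theorem 2.5 concerns a band-limited model. We do not know whether the trace-penalized Sobolev model of [2] can reach the same rate.
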